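# The Best-Tuned Two-Action Ergodic Discretized Estimator Learning Automaton Has Error Θ(δ ln²(1/δ)) in Slowly Switching Environments

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The ergodic discretized estimator learning automaton (EDEL) has two internal parameters, a window size W and a resolution N. This paper determines how well it can be tuned. We consider the two-action EDEL with linear output function, in an environment that interchanges two fixed reward probabilities 0<d<p<1 with probability δ per iteration. It is proved that, as δ→0, the least long-run frequency of wrong actions over all N and W has the exact order δ ln²(1/δ). Furthermore, this order is attained only when both N and W are of order ln(1/δ).

## I. INTRODUCTION

A learning automaton selects actions at random and adjusts their probabilities according to the rewards it receives; see [2] for a survey. Estimator automata [3] base this adjustment on estimates of the reward probabilities. For nonstationary environments, Vasilakos and Papadimitriou [1] proposed the EDEL. It remembers the last W responses to each action and moves its action probability by 1/N toward the action with the better record.

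The EDEL was evaluated in [1] by simulation, in environments that interchange the two reward probabilities at random instants. The best N and W were reported for fourteen environments. In twelve of them the best resolution was the coarsest one, N=2. This raises a question. What is the best performance that the EDEL can reach in these environments, and is a fine resolution of any use in reaching it?

In this paper we answer the question for the linear output function and fixed reward probabilities in (0,1), as the switching probability δ tends to zero. The best-tuned EDEL makes Θ(ln²(1/δ)) mistakes per switch, and its resolution must grow in proportion to its window. To our knowledge, neither the upper nor the lower bound was known.

Section II defines the model and Section III reviews related work. Section IV states the results. The upper bound is proved in Section V and the lower bound in Section VI. Section VII concludes the paper.

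## II. THE AUTOMATON AND ITS ENVIRONMENT

Fix 0<d<p<1 and put Δ=p−d. At each iteration one of the actions a₁, a₂ is *good* and has reward probability p. The other is *bad* and has reward probability d. After each iteration the roles are switched with probability δ, independently of the past. The intervals between switches are *phases*. A selection of the bad action is a *mistake*.

The *window* of an action holds the last W responses (1 or 0) to that action. Its *count* is their sum. The automaton has a state s∈{0,…,N}, with N even, and selects a₁ with probability s/N. It then updates the window of the selected action. If this action now has the strictly larger count, s moves one unit toward it. Otherwise s moves one unit toward the other action. Moves out of {0,…,N} are suppressed. This is the scheme of [1, Section V] with linear output function.

The windows, s and the environment form a finite Markov chain. We work with an arbitrary stationary law, which covers long-run averages from every initial state. The *rate* of an event is its expected number of occurrences per iteration. Let L be the rate of mistakes. The power used as the performance index in [1] equals Δ(1/2−L).

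Successive phases form a stationary sequence, with L/δ mistakes per phase on average. Since switches are independent of the past, the state just before a switch is distributed as the state after a typical update.

We write ℓ=ln(1/δ) and assume that δ is small. The letters c and C denote positive constants that depend only on p and d and may change from line to line. Immaterial roundings are omitted.

Let b and F be the mass function and the distribution function of Bin(W,d). Put h=1/b, and let $F_p$ be the distribution function of Bin(W,p). With μ=(p+d)W/2, for large W we have

$$F_p(y)\le e^{-cW}F(y)\qquad (y\le\mu).\tag{1}$$

For y≤dW this holds term by term. For larger y it follows from F(y)≥c and Hoeffding's inequality.

We use four standard results.

- *Hoeffding's inequality* [12]. A sum of n binary variables, independent or sampled without replacement, deviates from its mean by more than x with probability at most $2e^{-2x^2/n}$.
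- *Harris' inequality* [13]. An increasing and a decreasing function of independent variables are nonpositively correlated.
- *The ballot theorem* [14]. If n exchangeable integer variables are at most 1 and have sum S, then all their partial sums are positive with probability E[S₊]/n.
- *The local limit theorem* [15]. If S is a sum of independent binary variables with variance v, then $|\sqrt v\Pr[S=x]-\varphi((x-ES)/\sqrt v)|\le C/\sqrt v$ for all integers x, where φ is the standard normal density.

## III. WINDOW ALGORITHMS

For an observer of a slowly switching chain, the least possible tracking error has order δℓ (Khasminskii and Zeitouni [4]). Pambukyan and Nersisyan [5] recently showed that a sliding window attains this order when it is compared with a fixed threshold computed from the known means. The EDEL has no fixed threshold. It compares its current window with the frozen window of the action it last abandoned, so its threshold is produced by its own past.

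For bandits with arbitrary abrupt changes, the guarantee of sliding-window UCB corresponds to an error of order √δ, up to logarithms [6]. Worst-case lower bounds for that algorithm appear in [7]. When all actions change together, algorithms with explicit change detectors need no forced exploration [8], [9]. These results do not apply to the EDEL.

The persistence of unfavourable estimates is known as the hot stove effect [10]. Sarin [11] showed that it leads a large class of bounded-memory rules to the maxmin action. The same qualitative mechanism is at work here. Our task is to find its exact cost for the EDEL.

## IV. THE OPTIMUM PERFORMANCE OF THE EDEL

**Theorem 1:** There is K=K(p,d) such that, for small δ, if W≥Kℓ and $KW\le N\le\delta^{-1/10}$, then

$$L\le C\delta NW.$$

**Theorem 2:** For small δ and any N and W, if L≤δℓ³, then W≥cℓ and

$$L\ge c\,\delta NW\exp\left(\frac{cW}{N+W^{0.01}}\right).$$

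**Corollary:** For small δ, every choice of N and W gives L≥cδℓ², and a suitable choice gives L≤Cδℓ². If L=O(δℓ²) as δ→0, then N=Θ(ℓ) and W=Θ(ℓ).

**Proof:** For the upper bound take W=⌈Kℓ⌉ and N=2⌈KW⌉. For the lower bound we may assume L≤δℓ³. The bound of Theorem 2 is then at least cδW·max(N,W), with W≥cℓ. Its ratio to δW² tends to infinity if N/W→0. The claims follow. q.e.d.

The reason for the factor NW can be described informally. An action abandoned with count y is not tried again until the other count falls to y. For a low y this takes about h(y) mistakes, and each such fall leads to a trial with probability about 1/N.

If N≥KW, the window of an action is completely renewed while the action is being abandoned. The count y then occurs with probability about b(y), so each of about W values of y contributes about N mistakes. If N is much smaller than W, the window is not renewed. Low counts are then handed from one action to the other and become lower still.

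## V. PROOF OF THE UPPER BOUND

Let X and Y be the counts of a₁ and a₂. Give each action its own sequence of independent uniform variables. Its j-th response is a reward when its j-th variable is at most its current reward probability. Choose K so large that the terms $e^{-cW}$ and $e^{-cN}$ below, together with their factors polynomial in N and 1/δ, are at most δ³.

**Lemma 1:** Start from any state with Y=y, and let τ be the next selection of a₂.

(a) The expected number of iterations before τ at which a₁ is bad is at most 12N/F(y).

(b) If a₂ is good at the start, the selection at τ is a mistake with probability at most CδN².

**Proof:** (a) Consider a block of 2W+1 iterations that begins with a₁ bad. With probability at least 1/2 it contains no switch. Let Z be the number of j∈(W,2W] for which j further bad responses would leave X≤y. Then EZ=WF(y) and Z≤N.

After each of these Z iterations, a₂ has probability at least 1/N. Hence the block contains a selection of a₂ with probability at least WF(y)/(4N). Covering the iterations in question by such blocks proves (a).

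(b) Before τ, a₁ turns from good to bad no more often than from bad to good. So its expected good time is at most its expected bad time, and Eτ≤CN/F(y). If y>μ, a switch before τ has probability at most CδN, and we are done.

Let y≤μ. Suppose that τ is a mistake, and let t be the first iteration of its phase. Either s<N at t, or some selection of a₁ in that phase left X≤y. The probability that the latter happens with a window of W good responses is at most $E\tau\cdot F_p(y)\le\delta^3$, by (1).

Otherwise t is *exposed*. This means that t≤τ, that a₁ was bad at t−1, and that either s<N at t or one of the next W responses of a₁ would leave X≤y if they were generated with probability d.

Being exposed is independent of the switches after iteration t−1. Thus the probability of a switch at an exposed time is at most δ times the expected number of exposed times. Also, an exposed t satisfies τ∈[t,t+W] with probability at least 1/(2N). That expected number is therefore at most 2N(W+1). q.e.d.

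Put g(y)=1/F(y) for y≤μ and g(y)=0 otherwise. This function is nonincreasing, and E g(Bin(W,d))≤W.

Let Yᵢ be the count after the i-th selection of a₂. Let Jᵢ indicate that a₂ is good at this selection or at some iteration before its next one. Let R be the mean of the sum of the terms Jᵢg(Yᵢ) per iteration.

**Lemma 2:** The rate of mistaken selections of a₁ is at most CδNW+CNR.

**Proof:** Consider phases in which a₁ is bad. Call an iteration exceptional if it leaves X>μ or Y≤μ. Every other mistake lowers s, and only exceptional iterations raise s. So the other mistakes of a phase number at most N plus the number of raises. It remains to bound three rates.

1) Selections of a₁ leaving X>μ, and of a₂ leaving Y≤μ, have rate at most 2δW+δ³. Indeed, Hoeffding's inequality applies after the first W selections of each action in a phase.

2) Any other raise made by a selection of a₂ requires X>μ. The expected number of raises before the next selection of a₁ is at most N. Charge them to the last selection of a₁ in the phase, or to its start. By 1), their rate is at most CδNW.

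3) Selections of a₁ while Y≤μ have rate at most CNR, by Lemma 1(a). q.e.d.

**Lemma 3:** R≤CδW+CδN⁴L.

**Proof:** Attach the term Jᵢg(Yᵢ) to selection i−W+1, which we call its *opening*. Let V be the vector of the W uniform variables used from the opening on. It is independent of the past. Since Yᵢ is at least the number of its entries below d, an event whose conditional probability given V is at most η contributes at most ηW. Lemma 1(b) remains valid given V.

Terms in which all W selections are good contribute at most E g(Bin(W,p))≤δ³ per opening, by (1). We distinguish three kinds of opening for the remaining terms.

*Case 1: s≤N/2.* Except with probability $e^{-cN}$, selection i+1 occurs within N/4 iterations. Then Jᵢ=1 requires one switch in these iterations if the opening is a mistake, and two switches otherwise. The contribution to R is at most W(δNL+δ²N²)+δ³.

*Case 2: s>N/2 and a₂ is good.* Such openings have rate at most L. By Lemma 1(b), some of the W selections is a mistake with probability at most CδN³. The contribution is at most CδN⁴L.

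*Case 3: s>N/2 and a₂ is bad.* Such openings also have rate at most L. Call one *clean* if, for every j, the newest j entries sum to at least pj−ΔW/8 for a₁ and to at most dj+ΔW/8 for a₂.

We first show that unclean openings have rate at most CδN³L+Cδ³. During the preceding N/4 iterations we had s≥N/4. If these contain no switch, the window of a₁ was renewed and satisfies its condition, up to probability δ³. If they contain one, the last switch followed an iteration with a₁ bad and s≥N/4. Such switches have rate at most 4δL, and each accounts for at most N openings.

The window of a₂ satisfies its condition, up to rate δ³, if it consists of bad responses. Otherwise, within the last W+1 selections of a₂, a good one was followed by a mistake. If the good one had s<N/4, then W more would have occurred before s exceeded N/2, up to probability $e^{-cN}$. Good selections with s≥N/4 have rate at most 3L, and Lemma 1(b) applies to them. This proves the claim.

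Now take a clean opening. Let m be the number of selections of a₂, including the opening, that would be made if s climbed straight to N. It depends only on s and the automaton's random choices. Consider these conditions:

- no switch occurs in the next N iterations;
- X>μ for the rest of the phase;
- for each j, at most dj+ΔW/8 of the first j entries of V are below d.

The first two fail with probability at most CδN, given V. Failure of the third contributes at most δ³, by the inequalities of Harris and Hoeffding.

Under all three conditions s does climb straight, at least until selection i+1. If m>W, then Jᵢ=0. If m≤W, the opening is the m-th last selection of a₂ in its phase. A phase has at most one such selection, so clean openings with a given m≤W have rate at most 2δ.

By Lemma 1(b), the remaining W−m selections are good except with probability CδN³. Apart from an error CδN⁴L+δ³, clean openings therefore contribute at most

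$$2\delta\sum_{m=1}^W E\,g(S_m),\qquad S_m=\mathrm{Bin}(m,d)+\mathrm{Bin}(W-m,p),$$

with independent summands. Let $S'_m$ be $S_m$ without one of its trials of mean d. Then

$$\Pr[S_m\le y]-\Pr[S_{m-1}\le y]=\Delta\Pr[S'_m=y].$$

Summing over m, and using $S_m-S'_m\in\{0,1\}$, we get $\sum_m\Pr[S_m=y]\le 2F(y)/\Delta$. Hence $\sum_m E\,g(S_m)\le 2W/\Delta$. q.e.d.

**Proof of Theorem 1:** Lemmas 2 and 3, applied to both actions, give L≤CδNW+CδN⁵L. Since δN⁵≤√δ, the theorem follows. q.e.d.

## VI. PROOF OF THE LOWER BOUND

Throughout this section L≤δℓ³. When s∈{0,N}, the action of probability one is *active* and the other is *parked*. The parked count y is the *level*, and z=dW−y is the *depth*. A state is *correct* if the good action is active. The probability of an incorrect state is at most NL.

**Lemma 4:** N≤Cℓ³, cℓ≤W≤Cℓ⁶, and $E[F_p(y);\text{ correct}]\le C\delta W^7$.

**Proof:** With probability at least 1/2, s is within N/4 of the good end. After a switch it moves only one unit per iteration. Hence L≥c·min(δN,1), which bounds N.

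In a correct state let G be the active count minus the level. If a switch follows, the next G−1 selections are mistakes unless the new phase ends first. So, with probability at least 1/2, the state is correct and G≤Cℓ³.

Let $n=\min(W,\delta^{-1/2})$. With probability 1−o(1) the last n iterations were correct and contained no switch. Then G is nonnegative and equals a quantity known n iterations earlier plus a Bin(n,p) variable. Thus 1/3≤Cℓ³/√n, and W≤Cℓ⁶.

From a correct state, an incorrect one occurs within W+1 iterations with probability at least $F_p(y)/2$. Therefore

$$E[F_p(y);\text{ correct}]\le2(W+1)NL.$$

Since $F_p\ge(1-p)^W$, we get W≥cℓ, and then the last claim. q.e.d.

Put

$$\lambda=W^{0.01},\qquad r=\sqrt{\lambda W},\qquad z_0=W^{0.52},\qquad z_1=dW/20.$$

The letter ν denotes any quantity that is $O(e^{-c\lambda})$. It absorbs polynomial factors in W. By Lemma 4, δ=ν and N≤CW³.

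A string is *balanced* if the sum over each interval I is within $\sqrt{\lambda|I|}$ of its mean. Independent strings of polynomial length, and uniformly permuted windows, are balanced with probability 1−ν. We use this, and the absence of switches during a polynomial number of iterations, without further comment.

A window is *regular* if every interval I has sum between d|I|/2−C₀λ and (d+Δ/2)|I|+C₀λ. Here C₀ is so large that any window made of two balanced strings with means in [3d/4,d] and at most λ other entries is regular.

A window is *high* if, for every j, its newest j entries sum to at least dj−r. A state is *ready* if the active window is high, the parked window is regular, and z₀/2≤z≤2z₁.

*Crossings.* From now on X and Y are the counts of the bad and the good action, and k is the distance of s from the bad end. Attach to each position the random choice made at its first visit. Let $m_k$ be the number of positions i≥k at which this choice is a mistake. It is a sum of independent binary variables with means 1−i/N, and it is independent of the responses.

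If a regular window receives balanced good responses, its successive counts satisfy

$$Y_{i'}\ge\min\{Y_i+\Delta(i'-i)/4-C\lambda,\ pW-r\}\qquad(i<i').$$

In this situation, suppose that X≤min(Y,dW+z₀) at the first visit to k. Suppose also that, for every j, the next j mistakes change X by at most $-\varepsilon j+3\sqrt{\lambda j}$, where $W^{-1/2}\le\varepsilon\le1$.

Then X<Y from the D-th following iteration on, where D=⌈Cλ/ε²⌉. From that iteration s travels straight to the good end and stays there. The number of further mistakes is at least $m_k$ and equals

$$T_1+m_{k+D},\qquad 0\le T_1\le3D,\tag{2}$$

where T₁ counts the mistakes before the first visit to k+D (all of them if k+D>N). The hypothesis on X is needed only for the mistakes actually made.

Call the start of a phase *standard* if the bad action is active with a balanced window of mean p, the parked window is regular, |y−dW|≤2r, and $F_p(y)\le\delta W^9$.

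**Lemma 5:** A start is standard with probability at least c/W. If $N\ge W^{0.85}$, this probability is 1−o(1).

**Proof:** Up to probability ν, the last W iterations of a phase are correct. So we may assume that the phase under study ends in a correct state, and starts with an active window of independent entries of mean p, independent of the parked window. By Lemma 4, the condition on $F_p$ fails with probability O(W⁻²).

Let T be the number of mistakes in the phase. Since ET≤CW³, we have Pr[T>W⁵]=O(W⁻²). Let $X_j$ be the bad count after j mistakes, and let σ be the first j≥1 with $X_j\le y$. Then T≥σ+m₁, and the next level is $y'=X_T$. If W−λ<T≤W⁵, the next parked window is regular and |y′−dW|≤2r. It remains to estimate π=Pr[T>W−λ].

Condition on X₀ and reveal the old entries only as they leave the window. The next one to leave is a 1 with probability equal to the proportion of ones among those remaining. While at least λ remain, this proportion is at least d+Δ/2, up to probability ν. Thus each of the first W−λ mistakes changes X by at most −Δ/2 in conditional mean.

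Sum these changes after σ, and note that Pr[m₁≥1]≥1/2. Stationarity gives

$$0=E(y'-y)\le-\frac{\Delta}{2}\left(\frac12-\pi\right)+2W\pi+\nu.$$

Hence π≥c/W.

Now let $N\ge W^{0.85}$, so that m₁≥N/3 up to probability ν. A phase with T<W has y′≤y−cN. This cannot happen in $CW^{0.15}$ consecutive phases. After a phase with W≤T≤W⁵, the next one has σ≥W−Cr, hence again T≥W. A union bound over $CW^{0.15}$ phases gives π=1−o(1). q.e.d.

In particular, a standard level exists. Since $F_p(y-1)\le(1-c)F_p(y)$ for y≤μ, every ready state satisfies

$$F_p(y)\le\delta\nu.\tag{3}$$

**Lemma 6:** From a ready state, let τ be the first iteration after which the active count equals y.

(a) The expected number of mistakes up to τ is at least h(y).

(b) Up to probability ν, the law of the active window at τ is at most W/z times the uniform law on windows of count y.

(c) Let o be a string of length j≤W/2 and sum O, whose first i entries sum to within z/4 of di for every i. The probability that at τ the active action is bad, and that its window consists of o (oldest first) followed by a balanced string, is at least

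$$(1-\nu)\left(1+\frac{O-dj}{z}\right)\binom{W-j}{y-O}\Big/\binom Wy.$$

**Proof:** Let $P_d$ be the law of 2W independent bad responses. Let H be the event that the last W sum to y while all earlier blocks of W consecutive responses sum to more than y. Read backwards, and given the last sum, the increments of these sums are exchangeable. The ballot theorem gives

$$P_d(H)=b(y)\,\frac{E(\mathrm{Bin}(W,d)-y)_+}{W}=(1+\nu)\,\frac{b(y)z}{W}.\tag{4}$$

Let Θ be the expected number of times t<τ at which the active window is high and the next iteration is a mistake. If such a time is followed by a string ω∈H with balanced first half, then τ=t+2W. Hence

$$\Pr[\text{the last }2W\text{ responses at }\tau\text{ are bad and equal }\omega]\ge(1-\nu)\,\Theta P_d(\omega).\tag{5}$$

We claim that $\Theta P_d(H)\ge1-\nu$. Using blocks of W iterations as in Lemma 1, the expected bad time up to τ is at most 2W/F(y), and Eτ≤4W/F(y)+1/δ. The event τ≤3W has probability ν. For the last 3W iterations up to τ, summing over their starting time gives the following bounds.

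- They contain a switch with probability at most Eτ·3WδF(y)=ν.
- They are all good with probability at most $E\tau\cdot F_p(y)=\nu$, by (1) and (3).
- They are all bad, with the first W responses not high, with probability at most (2W/F(y))·ν·F(y)=ν.

The remaining event has probability at most $\Theta P_d(H)$. This proves the claim, and (a) follows from (4).

By (5), each ω considered there has probability at least $(1-\nu)P_d(\omega\mid H)$. These strings carry conditional mass 1−ν, which proves (b).

For (c), condition the second half to have sum y and to begin with o. By the ballot theorem, the first W−j backward partial sums are positive with probability at least

$$\frac{d(W-j)-(y-O)}{W-j}\ge\frac{z+O-dj}{W}.$$

If the first half is balanced, the remaining blocks have sums at least dW−r−z/4>y. Requiring balance subtracts only ν. Multiplying by the probability of the conditioning event and dividing by (4) gives (c). q.e.d.

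**Lemma 7:** Fix β>0, on which the constants may depend, and start from a ready state with z≥βW. With probability at least max(c,1−C/N), the state 3W iterations after τ is ready and the parked action has not been selected. Consequently, the expected number of mistakes before the parked action is selected is at least cNh(y).

**Proof:** Let ρ be the last j≤3W such that j further responses after τ would leave the active count at most y. New responses have mean at least d. Under the uniform law, old entries have mean at most d−β. Lemma 6(b) and Hoeffding's inequality give $\Pr[\rho\ge j]\le Ce^{-cj}+\nu$.

As long as the parked action is not selected, s stays within ρ+1 of its end and returns there within 2ρ+2 iterations. So the parked action is selected with probability at most 2E(ρ+1)²/N≤C/N. If it is not, the final state is ready up to probability ν.

For the constant bound, the oldest entry is 0 with probability at least (1−d)/2, by Lemma 6(c). Require the next n responses to be rewards, where n is a large constant. Given this, ρ>n has probability at most (1−d)/4. Hence ρ=0 with probability at least c. In that case the parked action has a single chance, of probability 1/N≤1/2.

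The last statement follows by applying Lemma 6(a) to the successive waits. q.e.d.

The next lemma shows how a coarse resolution amplifies low levels.

**Lemma 8:** Let N≤W/100, and start from a ready state with z₀≤z≤z₁/2. There is an event S on which a ready state of level y\* and depth greater than z₁ is reached, at a stopping time, such that

$$E[h(y^*);S]\ge c\,h(y)\,(z/W)^{C\Gamma}\exp\left(\frac{cW}{N+\lambda}\right).$$

Here Γ=1 if N and z are both at least $W^{0.8}$, and Γ=λ otherwise. On S, at every switch along the way, one count is at most dW−z₀/2.

**Proof:** *One step.* Take a ready state of depth z≤z₁. Put ε=z/(W−N/2) and q=d−ε.

Define an auxiliary law Q for the 3W iterations after τ. There is no switch, the active action is bad, its outgoing entries are independent with mean d, and its new responses are independent with mean q. Everything else has its usual law.

Let T be the number of mistakes, stopping the experiment if T reaches N+3D≤W/50. Let O and B be the sums of the outgoing and incoming entries of the bad action. Put y′=y−O+B and z′=z+O−B.

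With Q-probability 1−ν the step is *normal*, meaning that the strings used are balanced. Then (2) applies with k=1, so m₁≤T≤m₁+3D. Also |z′−z|≤z/2. If the retained part of the old window is balanced, the new parked window is regular, and the new state is ready whenever z′≥z₀/2.

Let $b_{n,q}$ be the mass function of Bin(n,q), and put ξ=(O−dT)/z. By Lemma 6(c), the true probability of a normal path with balanced retained part, multiplied by h(y′)/h(y), is at least its Q-probability multiplied by

$$(1-\nu)(1+\xi)\,\frac{b_{W-T,q}(y-O)}{b_{W,q}(y')}\ \ge\ (1-\nu)(1+\xi)\,e^{-C(1+\alpha^2)/W},\tag{6}$$

where

$$\alpha=y-O-q(W-T)=(dT-O)-\varepsilon(T-N/2).$$

The left side of (6) results from cancelling all powers of d and 1−d. For the inequality put x=(y−O)/(W−T) and x′=y′/W. By Stirling's formula, the logarithm of the ratio is at least

$$-C|x-q|-CW(x-q)^2-C|x'-q|+2W(x'-q)^2-C/W.$$

If z≥z₁/2, the factor (6) can be multiplied by 1+c. Indeed, by Lemma 7, with probability at least c the first fall leaves the parked window untouched, and the same step can be attempted a second time.

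*Moments.* Under Q, Wald's identities give

$$E(z'-z)=\varepsilon ET,\qquad E(z'-z)^2\le(2+\varepsilon^2W/25)ET,$$

$$E\xi=0,\qquad E\xi^2\le ET/z^2.$$

Also ET≥cN. Reset z′=z after an abnormal step, which changes the first two moments by ν. For |x|≤1/2 we have ln(1+x)≥x−x² and 1/(1+x)≤1−x+2x². Since z/W≤ε≤2z/W, it follows that

$$E\ln(z'/z)\ge ET/(2W),\qquad E(1/z')\le1/z.\tag{7}$$

Furthermore, E(m₁−N/2)²≤CN. Up to ν, the quantity ε²E(T−m₁)² is at most both CλET and Cλ²/ε². The latter is at most N in the case Γ=1, as long as the depth is at least half its initial value. Hence Eα²≤CΓ·ET.

*Iteration.* Now let z denote the initial depth. Repeat the steps under Q, drawing the rest of each new state from its true conditional law. Stop at an abnormal step, or when the depth leaves [z/2,z₁].

By (7), the lower exit has probability at most 1/2, and E∑T≤2W ln(W/z). Thus the expected number of steps is polynomial, and an abnormal step has probability ν. Moreover,

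$$E\sum\frac{1+\alpha^2}{W}\le C\Gamma\ln(W/z),\qquad E\Big(\sum\xi\Big)^2=E\sum\xi^2=o(1).$$

By Markov's inequality, with Q-probability at least 1/4 the upper exit occurs and the product of the factors (6) is at least $c(z/W)^{C\Gamma}$.

Steps from depths above z₁/2 have size at most C(N+λ), and this region is entered at depth at most 3z₁/4. So every such path collects the factor 1+c at least cW/(N+λ) times. The ratios h(y′)/h(y) telescope, which proves the bound. Along these paths, switches occur only while the parked window of a ready state is untouched. q.e.d.

It remains to show that ready states are reached often enough.

**Lemma 9:** (a) Let $N\ge W^{0.85}$ and θ=c₀·min(N/W,1), where c₀=min(d/120,Δ/16). Let A be the event that a phase has a standard start and, after W⁸ iterations without a switch, is in a ready state of depth in [θW/2,3θW]. If y′ is its level, then

$$E[h(y');A]\ge c\theta^2W.$$

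(b) Let $N<W^{0.85}$. From a standard start, a ready state of depth in [z₀,6z₀] is reached within W phases with probability at least exp(−o(W/(N+λ))).

**Proof:** (a) Let T be the number of mistakes in these W⁸ iterations. Let $P_{n,q}$ be the law under which the bad responses after the n-th have mean q. Integrating the likelihood ratio of the last W responses over q, by the beta integral, gives

$$E[h(y');A]\ge(W+1)\int_0^1\sum_{n\ge0}P_{n,q}[A,\ T=n+W]\,dq.\tag{8}$$

It suffices to show that the sum is at least cθ for q=d−ε, with θ≤ε≤2θ.

A phase has at most NL/δ≤CW⁶ incorrect iterations on average. So, with probability 1−o(1), the start is standard and s reaches the good end within W⁷ iterations. We use only n≤W⁷, so the errors ν may be summed.

Under $P_{n,q}$, the count X falls at mean rate at least ε between mistakes n and n+W, as required for (2). Here D=o(√N). If the crossing ends with T=n+W, the parked window is balanced with mean q, and A holds up to probability ν. Let σ be as in Lemma 5.

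*Case N≤2W.* Put u=W−N/2. Let $A_n$ be the sum of the newest N/2 entries of the bad window after n mistakes. By balance,

$$A_0\ge y-qu+\Delta N/4,\qquad A_\sigma\le y-qu+\lambda/\varepsilon.$$

Since $A_n$ moves by unit steps, it takes every intermediate integer value at some n<σ. Under $P_{n,q}$ we have $X_{n+u}=A_n+\mathrm{Bin}(u,q)$.

Fix an integer x with ε√N/4≤x−y≤ε√N/2. Since λ/ε=o(ε√N) and √W=o(N), the conditional probabilities of $X_{n+u}=x$, summed over n<σ, total at least 1/3. On this event the descent of X gives |σ−n−u|≤√N. Summing over x,

$$\sum_nP_{n,q}\big[\text{standard start},\ n<\sigma,\ |\sigma-n-u|\le\sqrt N\big]\ge c\varepsilon\sqrt N.$$

By (2), T=n+W then holds if $m_{1+D}$ takes one specified value within O(√N) of its mean. This variable is independent of what precedes it and has variance of order N. By the local limit theorem, the probability is at least c/√N. The sum in (8) is therefore at least cε.

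*Case N>2W.* Consider the positions k with W−√W≤$Em_k$≤W. Their mistake probabilities 1−k/N total at least √W−2.

Suppose that the first visit to such a k produces mistake number n+1. At this visit X≤Y, since s has just moved toward the good end. Also X≤y+4r, by balance. So (2) applies under $P_{n,q}$, and T=n+W if $m_{k+D}=W-T_1$.

The variance of $m_{k+D}$ is of order W, because positions above N/2 carry a fixed fraction of its mean. The required value thus has probability at least c/√W. For a given n, different k give disjoint events. The sum in (8) is therefore at least c.

(b) Call a window *loose* if every interval I has sum between d|I|/2−C₀λ and p|I|+2r. We use starts that have a balanced active window of mean p, a loose parked window, and a level no higher than the given standard one.

We shall lower the mean of O(W) bad responses by O(z₀/W). This change has relative entropy $O(W^{0.04})$. An event of probability at least 1/2 after the change therefore has true probability at least $\exp(-CW^{0.04})$.

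Suppose that the depth is at most 2z₀. Give the first 2W bad responses the mean d−3z₀/W. If $N\le W^{0.1}$, require also that the first $n=4W^{0.1}$ good responses be penalties, at a cost $(1-p)^n$.

By looseness, Y≥y−4r throughout. Hence X<Y once W mistakes, or 2W good selections, have been made. So T≤W+N, and within 4W iterations the bad action stays parked, with a loose window of depth at most 4z₀. If T≥W, its depth exceeds 2z₀. If T<W, then

$$X_T\le X_i-\Delta(T-i)/2+C\lambda\qquad(i\le T),\tag{9}$$

and we claim that the level has fallen by at least $c(N+W^{0.1})$.

For $N>W^{0.1}$ this follows from T≥σ+m₁≥σ+N/3. For $N\le W^{0.1}$, looseness gives Y≤y−dn/5 between good selections n/2 and n. Since n/2>N+1, these selections cannot all occur unless X≤Y at some moment between them. Apply (9) at that moment.

With probability at least cW⁻¹⁰, the next switch follows within W⁻¹⁰/δ iterations. Since $F_p(y')\le\delta W^9$, the active count falls to the new level during this time with probability O(1/W). We have thus produced a new start with probability at least $\exp(-CW^{0.1})$.

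After at most $1+Cz_0/(N+W^{0.1})$ such phases, the depth lies in (2z₀,4z₀]. In one last phase leave the first W bad responses unchanged, and give the next 2W the mean d−5z₀/W. Then W≤σ≤T≤2W+N. The new parked window is regular, and its depth lies in [z₀,6z₀]. A further W iterations make the state ready.

The negative logarithm of the total probability is at most

$$CW^{0.1}+\frac{CW^{0.62}}{N+W^{0.1}}=o\left(\frac W{N+\lambda}\right).\qquad\text{q.e.d.}$$

**Proof of Theorem 2:** The bound W≥cℓ is in Lemma 4. From each standard start follow Lemma 9, and then Lemma 8 if N≤W/100. On success we reach a ready state of depth at least cW. Charge to the start all subsequent mistakes made before the parked action is selected. By Lemma 7, their conditional mean is at least cN times the value of h at the final level.

At a standard start both counts exceed dW−z₀/2. So no standard start occurs between the first ready state of this construction and a charged mistake. Each mistake is therefore charged at most once under Lemma 9(a), and at most W times under Lemma 9(b).

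If N>W/100, we obtain L/δ≥cNW, and the exponential factor of the theorem is bounded.

If $W^{0.85}\le N\le W/100$, we obtain

$$L/\delta\ge cNW(N/W)^{C}e^{cW/N}.$$

The power of N/W is absorbed by decreasing c.

If $N<W^{0.85}$, then $W/(N+\lambda)\ge W^{0.15}/2$. The exponential gain of Lemma 8 absorbs the cost in Lemma 9(b), the factor $W^{-C\lambda}$, and all polynomial factors, including the probability c/W of a standard start. Since h≥1, the bound follows in this case too. q.e.d.

## VII. CONCLUSION

For two actions, the linear output function and fixed reward probabilities in (0,1), the highest power of the EDEL in a slowly switching environment is

$$\frac{p-d}{2}-\Theta\big(\delta\ln^2(1/\delta)\big).$$

Its error exceeds that of a window with a known threshold [5] by exactly one logarithmic factor. Reaching this order requires a resolution comparable to the window size, so the choice N=2 cannot remain optimal as δ→0.

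The results are asymptotic and do not conflict with the simulations of [1] at δ=0.01 and δ=0.10. The best constants, nonlinear output functions and environments with more than two actions remain open.
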